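# Convex Sets with Prescribed Separating Normals

Claude

*Autonomous unpublished manuscript*

The normals of the hyperplanes separating convex sets $K_1,K_2\subset\mathbb R^n$ are described by the polar cone $(K_1-K_2)^\circ$. We find the exact dimension in which, for $m\ge3$ sets, narrow cones about generic directions can be prescribed for all pairs at once. If $n\ge 2m-3$, then any directions in general position are the contact normals of $m$ pairwise tangent ellipsoids, and all sufficiently narrow nonzero closed convex cones about them are realized by convex bodies. If $2\le n\le 2m-4$, then there are directions in general position about which no sufficiently narrow nonzero cones are realized by any convex sets. We also show that, for $n\ge7$, realizability cannot be tested on subfamilies of bounded size, and we characterize the nonempty sets of strongly separating normals of a single pair.

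*Keywords:* Separation, hyperplane, polar cone, neighborly family, ellipsoid.

*2020 Mathematics Subject Classification:* 52A20, 52A37, 52C17.

## 1. Introduction

Separation theorems start from convex sets and produce hyperplanes (see [7] for a survey). This article concerns the inverse problem, in which the normals are given and the sets are to be found.

For nonempty convex sets $K_1,K_2\subset\mathbb R^n$, put
$$C(K_1,K_2)=(K_1-K_2)^\circ=\Big\{e:\sup_{x\in K_1}x\cdot e\le\inf_{x\in K_2}x\cdot e\Big\},$$
and let $N(K_1,K_2)$ consist of those $e$ for which the inequality is strict. Up to sign, the elements of $N(K_1,K_2)$ are the normals of the strongly separating hyperplanes. Our starting point is a result of Soltan [6, Theorems 4.2 and 4.6].

**Proposition 1.1.** *With $C=C(K_1,K_2)$ and $N=N(K_1,K_2)$, the following assertions hold.*

(1) *A nonzero vector $e$ is normal to a hyperplane separating $K_1$ and $K_2$ if and only if $e\in C\cup(-C)$.*

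(2) *If $o\notin\operatorname{cl}(K_1-K_2)$, then $\operatorname{rint}C\subset N\subset C\setminus\operatorname{lin}C$. If both sets are also bounded, then $N=\operatorname{rint}C$.* □

One may try to improve this description in two ways. The first is to close the gap between the two inclusions. We do so in Section 3, by determining all nonempty sets which occur as $N(K_1,K_2)$.

The second, which is our main subject, is to pass from a pair to a family $K_1,\dots,K_m$ and ask what relations hold among the cones $C(K_i,K_j)$. A single closed convex cone is unrestricted, since $C=C(C^\circ,\{o\})$. Tietze [8] and Besicovitch [1] found arbitrarily many convex polyhedra in $\mathbb R^3$ with disjoint interiors, every two of which share a two-dimensional piece of boundary (see also [2, 3]). So all the cones can be halflines. In those examples, however, the directions are dictated by the construction.

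Prescribed normals appear in the theory of parallel redrawings, where Whiteley [9] determined which incidences between points and hyperplanes with generic normals are independent. That theory concerns equations. Separation involves inequalities, so a dependence is an obstacle only if its coefficients have the right signs. We know of no earlier treatment of the resulting problem.

Our main result is that, for $m\ge3$ and $n\ge2$, narrow cones can be prescribed about all directions in general position if and only if
$$n\ge 2m-3 .$$
Sufficiency comes from linear algebra (Section 4). The main work is the lower bound (Section 5). It must hold however the $\binom m2$ hyperplanes are translated, and for $n=2m-4$ any example in general position must involve all $m$ sets. Finally, Section 6 shows that in a fixed dimension $n\ge7$ no conditions on boundedly many sets at a time characterize the realizable systems of cones.

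## 2. Preliminaries

Throughout, $n\ge2$, convex sets are nonempty, and cones have their apex at the zero vector $o$. A *convex body* is a compact convex set with interior points. We write $X^\circ=\{e:x\cdot e\le0\text{ for all }x\in X\}$, and $\operatorname{lin}C=C\cap(-C)$ for a convex cone $C$. We use the following standard facts (see [5, Sections 13 and 14] and [6, Section 2] for the first three).

(P1) A closed convex cone $C$ satisfies $C^{\circ\circ}=C$. If $\operatorname{lin}C=\{o\}$, then $C^\circ$ has interior points.

(P2) If $C$ is a closed convex cone and $w\in\operatorname{rint}C^\circ$, then $w\cdot e<0$ for all $e\in C\setminus\operatorname{lin}C$.

(P3) The support functions of closed convex sets are exactly the lower semicontinuous sublinear functions $h:\mathbb R^n\to(-\infty,\infty]$ with $h(o)=0$.

(P4) If a matrix depends smoothly on parameters and has constant rank, then the orthogonal projection onto its kernel depends smoothly on them.

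A *system* on $m$ indices is a family $e=(e_{ij})_{i\ne j}$ of vectors with $e_{ji}=-e_{ij}$. Systems of scalars and of cones are defined in the same way. A system in $\mathbb R^n$ is in *general position* if any $n$ or fewer of the vectors $e_{ij}$, $i<j$, are linearly independent.

Convex sets $K_1,\dots,K_m$ *realize* a system of closed convex cones $(C_{ij})$ if $C(K_i,K_j)=C_{ij}$ for all $i\ne j$. Such a system of cones is *$\varepsilon$-close* to $e$ if
$$\{o\}\ne C_{ij}\subset Z_\varepsilon(e_{ij}):=\{\lambda u:\lambda\ge0,\ \|u-e_{ij}\|\le\varepsilon\}\qquad(i\ne j).$$
A system $e$ of nonzero vectors will be called

- *free* if, for some $\varepsilon>0$, every system of cones $\varepsilon$-close to $e$ is realized by convex bodies;
- *forbidden* if, for some $\varepsilon>0$, no system of cones $\varepsilon$-close to $e$ is realized by convex sets.

In the second definition the sets may be unbounded, nonclosed, or of any dimension.

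If a system $e$ satisfies $e_{ij}\in C(K_i,K_j)$ for all $i\ne j$, then there is a scalar system $\gamma$ with
$$x\cdot e_{ij}\le\gamma_{ij}\qquad\text{for all }x\in K_i,\ j\ne i. \tag{1}$$
Indeed, for $i<j$ choose $\gamma_{ij}$ between the supremum of $x\cdot e_{ij}$ on $K_i$ and its infimum on $K_j$.

## 3. Strongly separating normals of a pair

**Theorem 3.1.** *A nonempty set $N\subset\mathbb R^n$ equals $N(K_1,K_2)$ for some convex sets $K_1,K_2$ if and only if it satisfies the following three conditions:*

(a) *$o\notin N$, and $\lambda N=N$ for all $\lambda>0$,*

(b) *$N+\operatorname{cl}N\subset N$,*

(c) *$N$ is an $F_\sigma$ set.*

*In this case $C(K_1,K_2)=\operatorname{cl}N$, and one can take $K_1$ closed and $K_2=\{o\}$.*

**Proof.** Let $N=N(K_1,K_2)$ and $C=C(K_1,K_2)$, and let $h$ be the support function of $K_1-K_2$. Then $C=\{h\le0\}$ and $N=\{h<0\}=\bigcup_j\{h\le-1/j\}$, which gives (a) and (c). Sublinearity gives $N+C\subset N$. In particular, $c+te\in N$ for $c\in C$, $e\in N$ and $t>0$. Hence $\operatorname{cl}N=C$, and (b) holds.

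Conversely, assume (a)–(c). Then $N$ is convex and $C=\operatorname{cl}N$ is a closed convex cone. No $e\in N$ lies in $\operatorname{lin}C$, for otherwise $o=e+(-e)\in N$. Choose $w\in\operatorname{rint}C^\circ$. By (P2), $N$ consists of the positive multiples of the points of $\{e\in N:w\cdot e=-1\}$. This convex $F_\sigma$ set is a union of nonempty compact convex sets $Q_1,Q_2,\dots$

For each $j$, the set $\{(e,\lambda):\lambda\ge0,\ e\in\lambda Q_j+C\}$ is a closed convex cone on which $\lambda\le-w\cdot e$. Therefore
$$g_j(e)=\max\{\lambda\ge0:e\in\lambda Q_j+C\},\qquad e\in C,$$
is upper semicontinuous, concave and positively homogeneous, and $0\le g_j(e)\le-w\cdot e$. The series $g=\sum_j2^{-j}g_j$ converges uniformly on bounded subsets of $C$, so $g$ has the same properties. By (a) and (b), $g(e)>0$ exactly when $e\in N$.

By (P3), the function equal to $-g$ on $C$ and to $\infty$ elsewhere is the support function of a closed convex set $K_1$. Then $N(K_1,\{o\})=N$. □

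**Example 3.2.** Let $C\subset\mathbb R^3$ be the cone over a closed disk. For any $F_\sigma$ subset $A$ of the boundary circle, the union of $\operatorname{int}C$ and the open halflines from $o$ through $A$ satisfies (a)–(c). So the boundary normals which separate strongly can form, for instance, a countable dense set of directions. They cannot form the complement of such a set, which is not $F_\sigma$.

## 4. Free systems

**Lemma 4.1.** *A system $e$ of nonzero vectors is free provided there are points $z_{ij}=z_{ji}$ such that*
$$e_{ij}\cdot(z_{ik}-z_{ij})<0\qquad\text{for all distinct }i,j,k. \tag{2}$$

**Proof.** Choose a positive $\varepsilon<\min\|e_{ij}\|$ such that, for distinct $i,j,k$,
$$u\cdot(z_{ik}-z_{ij}+x)<0\qquad\text{whenever }\|u-e_{ij}\|\le\varepsilon,\ \|x\|\le\varepsilon. \tag{3}$$
Let $(C_{ij})$ be $\varepsilon$-close to $e$. Denote by $B_{ij}$ the convex hull of the vectors of length $\varepsilon$ in $C_{ij}^\circ$. Since $C_{ij}$ contains no line, (P1) shows that $B_{ij}$ is a convex body. Put
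$$K_i=\operatorname{conv}\bigcup_{j\ne i}(z_{ij}+B_{ij}).$$
By (3), $K_i-z_{ij}\subset C_{ij}^\circ$. Likewise $z_{ij}-K_j\subset-C_{ji}^\circ=C_{ij}^\circ$. As $B_{ji}=-B_{ij}$, we obtain
$$2B_{ij}\subset K_i-K_j\subset C_{ij}^\circ .$$
Taking polar cones gives $C(K_i,K_j)=C_{ij}$. □

**Theorem 4.2.** *Let $m\ge2$ and $n\ge2m-3$. For a system $e$ on $m$ indices in general position in $\mathbb R^n$, the following assertions hold.*

(1) *The system $e$ is free.*

(2) *There are $n$-dimensional ellipsoids $E_1,\dots,E_m$ such that any two, $E_i$ and $E_j$, meet in one point, and their only separating hyperplane has normal $e_{ij}$, directed from $E_i$ to $E_j$.*

**Proof.** (1) For each pair $\{i,j\}$, the $2m-3$ vectors $e_{ij},e_{ik},e_{jk}$, $k\ne i,j$, are linearly independent. Hence there is a point $z_{ij}=z_{ji}$ with
$$e_{ij}\cdot z_{ij}=0,\qquad e_{ik}\cdot z_{ij}=e_{jk}\cdot z_{ij}=-1\quad(k\ne i,j).$$
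The left side of (2) equals $-1$, and Lemma 4.1 applies.

(2) Fix $i$. Choose $a$ with $e_{ik}\cdot a=-1$ for all $k\ne i$, and put $v_j=z_{ij}-a$. Then $e_{ik}\cdot v_j$ equals $1$ for $k=j$ and $0$ otherwise. Let $\Pi$ be the orthogonal projection onto $\{e_{ik}:k\ne i\}^\perp$, and let
$$Q=\Pi+\sum_{j\ne i}v_jv_j^{\mathsf T}.$$
If $x\cdot Qx=0$, then $x$ lies in the span of the $e_{ik}$ and is orthogonal to all $v_j$, so $x=o$. Thus $Q$ is positive definite. Also $Qe_{ij}=v_j$ and $e_{ij}\cdot Qe_{ij}=1$.

Consequently, on the ellipsoid $E_i=\{a+Q^{1/2}x:\|x\|\le1\}$ the function $x\cdot e_{ij}$ has maximum $-1+1=0$, attained only at $a+v_j=z_{ij}$. The same holds with $i$ and $j$ interchanged, so $E_i\cap E_j=\{z_{ij}\}$. Any separating hyperplane supports $E_i$ at this point, and hence equals $\{x:x\cdot e_{ij}=0\}$. □

## 5. Forbidden systems

The idea is visible for three sets. Suppose that $e_{ij}\in C(K_i,K_j)$ and $e_{12}=e_{13}+e_{23}$, and take $\gamma$ as in (1). If $\gamma_{13}+\gamma_{23}\le\gamma_{12}$, then $e_{13}\in C(K_1,K_2)$. Otherwise $e_{12}\in C(K_1,K_3)$. Wherever the hyperplanes are placed, some pair acquires a second separating normal. We now construct such an alternative for $m$ sets in $\mathbb R^{2m-4}$, in a form which survives perturbation.

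Let $m\ge3$. A linear form $r$ on the $\binom m2$-dimensional space of scalar systems is *attached* to the pair $\{i,j\}$ if
$$r(\gamma)=\delta\gamma_{ij}+\sum_{k\ne i,j}(\alpha_k\gamma_{ik}+\beta_k\gamma_{jk}). \tag{4}$$
It is *positive* if all $\alpha_k$ and $\beta_k$ are positive; the sign of $\delta$ is unrestricted. For a system $e$ of vectors, $r(e)$ denotes the vector given by the same formula.

Let $e$ be a system in $\mathbb R^d$, where $d=2m-4$. Consider a set $P$ of $\binom m2-d+1$ pairs, forms $r_p$ attached to the pairs $p\in P$, and scalars $y_p$, subject to two conditions.

(S1) For each $p=\{i,j\}\in P$, one has $r_p(e)=o$, and the $d+1$ vectors $e_{ij},e_{ik},e_{jk}$, $k\ne i,j$, span $\mathbb R^d$.

(S2) The equality $\sum_p y_pr_p=0$ is a nontrivial linear relation among the forms $r_p$, and it is the only one up to a factor.

We call $e$ an *obstruction* if these data can be chosen with all $r_p$ and all $y_p$ positive.

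**Lemma 5.1.** *If (S1) and (S2) hold at $e$, then the $r_p$ and $y_p$ extend to smooth functions on a neighborhood of $e$ for which both conditions remain true. In particular, the obstructions form an open set.*

**Proof.** The spanning condition persists at systems $e'$ near $e$. By (P4), we can choose forms $r'_p$ attached to $p$, smooth in $e'$ and equal to $r_p$ at $e$, with $r'_p(e')=o$.

All these forms vanish on the $d$-dimensional space of scalar systems $(x\cdot e'_{ij})$, $x\in\mathbb R^d$. So their rank is at most $\binom m2-d=|P|-1$. At $e$ it equals $|P|-1$, and rank cannot drop under a small perturbation. Hence the rank is constant, and a second application of (P4) extends the $y_p$. □

**Lemma 5.2.** *For every $m\ge3$ there is an obstruction on $m$ indices in $\mathbb R^{2m-4}$.*

**Proof.** For $m=3$, let $e_{13},e_{23}$ be a basis of $\mathbb R^2$ and let $e_{12}=e_{13}+e_{23}$. The positive forms
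$$r_{\{1,2\}}=-\gamma_{12}+\gamma_{13}+\gamma_{23},\qquad r_{\{1,3\}}=-\gamma_{13}+\gamma_{12}+\gamma_{32}$$
have sum zero and satisfy (S1) and (S2).

Let now $e$ be an obstruction on $\{1,\dots,m\}$ in $\mathbb R^d$, $d=2m-4$. By Lemma 5.1 we may assume that $e$ is in general position. After rescaling the forms, we may also assume that all $y_p=1$. We will add an index $0$ and pass to $\mathbb R^d\times\mathbb R^2$. Below, $i,j,k,l$ denote old indices, and $I=\{1,\dots,m-2\}$.

(i) *The two new coordinates.* Let $\nu_k$ be the number of pairs in $P$ containing $k$. We claim that $\nu_k>0$. Otherwise, take any $\{i,j\}\in P$. The coefficient of $\gamma_{ik}$ is then positive in $r_{\{i,j\}}$ and nonnegative in every $r_p$, which contradicts $\sum r_p=0$.

Since $m\ge3$, there are pairwise linearly independent vectors $g_1,\dots,g_m\in\mathbb R^2$ with $\sum_k\nu_kg_k=o$. Choose a system $f$ in $\mathbb R^2$ such that
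$$r_p(f)=-(g_i+g_j)\qquad\text{for all }p=\{i,j\}\in P. \tag{5}$$
These equations are solvable, because the only relation among the forms is $\sum r_p=0$, and the right sides add up to $-\sum\nu_kg_k=o$.

(ii) *The new normals.* The space $W=\{c\in\mathbb R^m:\sum c_kg_k=o\}$ has dimension $m-2$ and contains the positive vector $\nu=(\nu_k)$. Extend $\nu$ to a basis $\nu,b_2,\dots,b_{m-2}$ of $W$, and put $b_1=-\sum_{i\ge2}b_i$. For small $\eta>0$, the vectors $c_i=\nu/(m-2)+\eta b_i$, $i\in I$, form a basis of $W$ and satisfy
$$c_{ik}>0,\qquad\sum_{i\in I}c_{ik}=\nu_k . \tag{6}$$

For $l\in I$, put $u_l=\sum_{k\ne l}a_{lk}e_{lk}$, where $a_{lm}=1$ and the other $a_{lk}$ are positive and small. We can arrange that, for every $i\in I$,
$$e_{ik}\ (k\ne i)\quad\text{and}\quad u_l\ (l\in I\setminus\{i\})\quad\text{form a basis of }\mathbb R^d. \tag{7}$$
Indeed, when each $u_l$ is replaced with $e_{lm}$, these are $(m-1)+(m-3)=d$ vectors of the system $e$, belonging to different pairs. They are independent by general position.

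As the $c_i$ are linearly independent, there are $h_1,\dots,h_m\in\mathbb R^d$ with $\sum_kc_{ik}h_k=u_i$ for all $i\in I$. Thus
$$\sum_kc_{ik}(h_k,g_k)=(u_i,o),\qquad i\in I. \tag{8}$$
For real $t$, define a system $e^t$ on $\{0,1,\dots,m\}$ by
$$e^t_{ij}=(e_{ij},tf_{ij}),\qquad e^t_{k0}=(h_k,g_k).$$
We will show that $e^t$ is an obstruction for small $t>0$.

(iii) *The conditions at $t=0$.* Add to $P$ the pairs $\{0,i\}$, $i\in I$. The number of pairs becomes
$$\binom m2-d+1+(m-2)=\binom{m+1}2-(d+2)+1,$$
as required. Keep the old forms $r_p$, and attach to $\{0,i\}$ the positive form
$$s_i(\gamma)=\sum_{k\ne i}a_{ik}\gamma_{ik}+\sum_kc_{ik}\gamma_{0k}.$$
Clearly $r_p(e^0)=o$, and (8) gives $s_i(e^0)=o$.

For an old pair $\{i,j\}\in P$, the old vectors listed in (S1) span $\mathbb R^d\times\{o\}$. Together with $(h_i,g_i)$ and $(h_j,g_j)$, they span $\mathbb R^{d+2}$. For a new pair $\{0,i\}$, the listed vectors are, up to sign, all $(e_{ik},o)$ and all $(h_k,g_k)$. By (7) and (8) their span contains $\mathbb R^d\times\{o\}$, and hence it is $\mathbb R^{d+2}$. So (S1) holds.

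The variables $\gamma_{0k}$ do not occur in the $r_p$, and the $c_i$ are linearly independent. Therefore no $s_i$ takes part in a linear relation among our forms, and (S2) holds with the relation $\sum r_p=0$.

(iv) *The signs.* By Lemma 5.1, for small $|t|$ the system $e^t$ satisfies (S1) and (S2) with forms $r_p^t,s_i^t$ and a relation
$$\sum_{p\in P}y_p(t)\,r_p^t+\sum_{i\in I}w_i(t)\,s_i^t=0. \tag{9}$$
These data are smooth in $t$, with $r_p^0=r_p$, $s_i^0=s_i$, $y_p(0)=1$ and $w_i(0)=0$. Whatever is positive at $t=0$ stays positive. It remains to examine the two new coefficients of each $r_p^t$, and the weights $w_i(t)$.

For $p=\{i,j\}\in P$, let $\alpha(t)$ and $\beta(t)$ be the coefficients of $\gamma_{i0}$ and $\gamma_{j0}$ in $r_p^t$. The last two coordinates of the equality $r_p^t(e^t)=o$, together with (5), give
$$\alpha(t)g_i+\beta(t)g_j=-t\,r_p(f)+O(t^2)=t(g_i+g_j)+O(t^2).$$
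Since $g_i$ and $g_j$ are independent, both coefficients equal $t+O(t^2)$.

Now compare the coefficients of $\gamma_{k0}=-\gamma_{0k}$ in (9). We obtain
$$\nu_kt-t\sum_{i\in I}w_i'(0)\,c_{ik}=O(t^2),\qquad k=1,\dots,m.$$
By (6) and the independence of the $c_i$, this forces $w_i'(0)=1$ for all $i\in I$. Hence all forms and all weights in (9) are positive for small $t>0$. □

**Theorem 5.3.** *If $m\ge3$ and $2\le n\le2m-4$, then there is a forbidden system on $m$ indices in general position in $\mathbb R^n$.*

**Proof.** By Lemmas 5.1 and 5.2, there is an obstruction $\bar e$ in general position in $\mathbb R^d$, $d=2m-4$. For $p=\{i,j\}\in P$, $i<j$, write $r_p$ as in (4) and put
$$\bar v_p=\delta^+\bar e_{ij}+\sum_{k\ne i,j}\alpha_k\bar e_{ik},\qquad\text{where }\delta^\pm=\max\{\pm\delta,0\}.$$
The $m-1\le d$ vectors $\bar e_{ik}$, $k\ne i$, are independent and all $\alpha_k>0$. So $\bar v_p$ and $\bar e_{ij}$ are independent.

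Choose a linear surjection $\pi:\mathbb R^d\to\mathbb R^n$ such that $e=\pi\bar e$ is in general position, and $v_p=\pi\bar v_p$ and $e_{ij}$ are independent for each $p=\{i,j\}\in P$. A generic $\pi$ has these properties because $2\le n\le d$. Let $\sigma$ be a linear right inverse of $\pi$.

Let $e'$ be a system in $\mathbb R^n$ with all $\|e'_{ij}-e_{ij}\|\le\varepsilon$. For small $\varepsilon$, apply Lemma 5.1 to obtain data for $\bar e+\sigma(e'-e)$, and then apply $\pi$. This gives positive forms $r'_p$ close to $r_p$, and scalars $y'_p>0$, with
$$r'_p(e')=o,\qquad\sum_py'_pr'_p=0. \tag{10}$$
In terms of the coefficients of $r'_p$, the first equality says that
$$v'_p:=\delta'^+e'_{ij}+\sum_{k\ne i,j}\alpha'_ke'_{ik}=-\Big(\delta'^-e'_{ji}+\sum_{k\ne i,j}\beta'_ke'_{jk}\Big). \tag{11}$$
As $\varepsilon\to0$, the vector $v'_p$ tends to $v_p$ uniformly in $e'$, while the angular radius of $Z_\varepsilon(e_{ij})$ tends to zero. We may therefore fix $\varepsilon>0$ such that
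$$v'_p\notin Z_\varepsilon(e_{ij})\qquad\text{for all such }e'\text{ and all }p=\{i,j\}\in P. \tag{12}$$

Suppose that convex sets $K_1,\dots,K_m$ realize a system of cones $\varepsilon$-close to $e$. Then there is a system $e'$ with $e'_{ij}\in C(K_i,K_j)$ and $\|e'_{ij}-e_{ij}\|\le\varepsilon$. Choose $\gamma$ satisfying (1) for $e'$. By (10), some pair $p=\{i,j\}\in P$ has $r'_p(\gamma)\le0$. For $x\in K_i$ and $x'\in K_j$, the two expressions in (11) yield
$$v'_p\cdot(x-x')\le\delta'^+\gamma_{ij}+\sum_{k\ne i,j}\alpha'_k\gamma_{ik}+\delta'^-\gamma_{ji}+\sum_{k\ne i,j}\beta'_k\gamma_{jk}=r'_p(\gamma)\le0 .$$
Thus $v'_p\in C(K_i,K_j)\subset Z_\varepsilon(e_{ij})$, which contradicts (12). □

Theorems 4.2 and 5.3 together give the exact threshold.

**Corollary 5.4.** *For $m\ge3$ and $n\ge2$, the following conditions on systems with $m$ indices in $\mathbb R^n$ are equivalent:*

(a) *$n\ge2m-3$,*

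(b) *every system in general position is free,*

(c) *the halflines spanned by any system in general position are realized by pairwise tangent ellipsoids,*

(d) *no system is forbidden.* □

**Remark 5.5.** In $\mathbb R^3$, generic contact normals can always be prescribed for three convex bodies, but not for four, although arbitrarily many bodies can touch pairwise. If $n=2m-4$ or $n=2m-5$, then deleting any index from the system of Theorem 5.3 leaves a free system, by Theorem 4.2.

## 6. Subfamilies of bounded size

In Remark 5.5 the dimension grows with the number of sets. If general position is dropped, minimal nonrealizable systems can be arbitrarily large in a fixed dimension. The quartic polynomials in the proof below are the classical device behind the neighborliness of cyclic polytopes [4]; compare also [2].

**Theorem 6.1.** *For $n\ge7$ and every even $m\ge6$, there is a system $e$ of nonzero vectors on $m$ indices in $\mathbb R^n$ with the following properties.*

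(1) *No convex sets realize the halflines $\{\lambda e_{ij}:\lambda\ge0\}$.*

(2) *Deleting any one index leaves a free system.*

**Proof.** Let $G$ be the graph of a prism, with vertices $1,\dots,m$, and write $i\sim j$ for adjacency. Every vertex has degree three, and $G$ stays connected when any two vertices are removed.

For an antisymmetric function $\varphi$ on the edges, call $\sum_{k\sim i}\varphi_{ik}$ its *divergence* at $i$. A *flow* is such a function with zero divergence everywhere. On a connected graph, any numbers with sum zero occur as the divergences of some function.

For $i\ne j$, let $L_{ij}$ be the space of antisymmetric functions on the edges meeting $\{i,j\}$ which have zero divergence at $i$ and $j$. Its dimension is $3$ if $i\sim j$, and $4$ otherwise. Since $G-\{i,j\}$ is connected, every element of $L_{ij}$ extends to a flow. So the restrictions of four generic flows span every $L_{ij}$. Using these flows as coordinates, we obtain nonzero vectors $a_{kl}=-a_{lk}\in\mathbb R^4$, $k\sim l$, such that $\sum_{l\sim k}a_{kl}=o$ and each element of each $L_{ij}$ has the form $(a_{kl}\cdot x)$ for some $x\in\mathbb R^4$.

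Put $b_{ij}=(i-j,\ i^2-j^2,\ i^3-j^3)$. In $\mathbb R^4\times\mathbb R^3\subset\mathbb R^n$, let
$$e_{ij}=(a_{ij},o)\ \text{ if }i\sim j,\qquad e_{ij}=(o,b_{ij})\ \text{ otherwise}.$$

(1) Suppose that $K_1,\dots,K_m$ realize the halflines, and choose $\gamma$ satisfying the inequalities (1). For $x\in K_i$,
$$0=\sum_{k\sim i}x\cdot e_{ik}\le\sum_{k\sim i}\gamma_{ik}.$$
The right sides add up to zero over all $i$. Hence each of them vanishes, and $x\cdot e_{ik}=\gamma_{ik}$ whenever $x\in K_i$ and $k\sim i$. For adjacent $i,j$, both $K_i$ and $K_j$ therefore lie in one hyperplane with normal $e_{ij}$. Then $-e_{ij}\in C(K_i,K_j)$, a contradiction.

(2) Delete an index $q$. Choose an antisymmetric function $\gamma$ on the edges of $G$ with divergence $1$ at every vertex except $q$. For distinct $i,j\ne q$, define an element of $L_{ij}$ as follows.

- If $i\not\sim j$, its values are $\gamma_{ik}-\frac13$ for $k\sim i$, and $\gamma_{jk}-\frac13$ for $k\sim j$.
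- If $i\sim j$, its values are $\gamma_{ij}$ on the edge $ij$, and $\gamma_{ik}-\frac12$, $\gamma_{jk}-\frac12$ on the other four edges.

Let $x_{ij}=x_{ji}\in\mathbb R^4$ represent this element. For distinct $i,j,k\ne q$ with $i\sim j$, we then have
$$a_{ij}\cdot x_{ik}<\gamma_{ij}=a_{ij}\cdot x_{ij}.$$

Next, let $y_{ij}\in\mathbb R^3$ list the coefficients of $t,t^2,t^3$ in $F_{ij}(t)=(t-i)^2(t-j)^2$. The polynomial $D=F_{ik}-F_{ij}$ has degree at most three, so
$$b_{ij}\cdot(y_{ik}-y_{ij})=D(i)-D(j)=-F_{ik}(j)<0 .$$
Thus the points $z_{ij}=(x_{ij},y_{ij})$ satisfy the inequalities (2) on the remaining indices, and Lemma 4.1 applies. □

We do not know whether there are arbitrarily large systems with these two properties when $3\le n\le6$.
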